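# Continuity of circular regression surfaces with mixed covariates is decided by a single category

Claude

*Autonomous unpublished manuscript*

**Abstract**

A locally smoothed surface of directions can contain vortices, discontinuities that no change of angular origin removes. We ask how wide the smoothing window must be to avoid them, and whether the levels of a categorical predictor can help each other. For two or more continuous predictors and symmetric unimodal errors, we find the sharp window size and the exact exponent of the minimax probability of a discontinuity, over all local rotation-equivariant estimators. The answer is dictatorial. In the worst case over regression functions, no combination of the levels does better than the best single level, and that level must be the same throughout the domain. For von Mises errors the exponent is $\max_z\min_x f(x,z)\{1-1/I_0(\kappa(x,z))\}$, where $f$ is the design density. We also find the exact threshold of the product-kernel Nadaraya–Watson estimator, and give a modification that attains the optimal exponent for all levels at once.

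**Keywords:** Circular data; Kernel smoothing; Categorical covariates; Phase singularities; Minimax error exponents.

## 1 Introduction

Maps of fitted directions are a standard product of circular regression. An abrupt change in such a map can have two causes. One is the cut at $\pm\pi$, which moves when the origin is changed. The other is a true discontinuity, typically a vortex around which the fitted angle makes a full turn. A vortex prevents the surface from being unwrapped, and it suggests structure that may be absent from the population.

Kernel estimators for circular responses were studied by Di Marzio et al. (2013) and Meilán-Vila et al. (2021), and Nguyen et al. (2022) obtained nearly optimal adaptive pointwise rates. Francisco-Fernández and Meilán-Vila (2026) added categorical predictors through the product kernels of Racine and Li (2004), so that the categories share information. They display one surface over two continuous predictors for each of five sensory conditions, and attribute the abrupt color changes to wrap-around. Their bias and variance expansions are pointwise, and do not say whether the fitted surfaces are continuous. This motivates our question: how much smoothing does continuity require, and does sharing information across categories reduce that amount?

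Related obstructions are known elsewhere. Noise-induced phase slips and phase singularities go back to Rice (1963) and Nye and Berry (1974). There is no continuous, symmetric and unanimous mean on the circle (Eckmann, 1954), and under Pareto-type conditions continuous aggregation rules are homotopic to dictatorships (Chichilnisky, 1982). Ellis (2013) and Hundrieser et al. (2024) study the resulting instability of statistical summaries. Holroyd et al. (2017) and Chandgotia and Thorat (2026) use height functions and cocycles to rule out finitely dependent fields that obey hard constraints. Our proof borrows the degree count of topological social choice, the overlapping families of Baryshnikov (1993), and the splicing of configurations used in the last two papers. To our knowledge, neither a sharp threshold nor an optimal exponent for the continuity of a regression estimator of this kind was previously available.

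Our contributions are: (i) a lower bound for every local equivariant estimator, with no assumption of linearity, accuracy or continuity in the data; (ii) a matching upper bound, which shows that a single category decides the answer; and (iii) the exact threshold of the product-kernel estimator, including the Gaussian kernel.

Section 2 defines the model and the exponent. Section 3 gives the minimax result, Section 4 treats kernel estimators, and Section 5 discusses the scope. Assumptions (A1)–(A5) and all proofs are in the Supplementary Material.

## 2 The circular regression model and local rules

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, and let $(X_i,Z_i,\Theta_i)$, $i=1,\dots,n$, be a random sample with
$$\Theta_i=[m(X_i,Z_i)+\varepsilon_i]\pmod{2\pi}.$$
Here $X_i\in\mathbb R^k$ with $k\ge2$, and $Z_i\in\{1,\dots,c\}$; several factors can be merged into one. The covariates have density $f(x,z)$, and the error has a symmetric unimodal conditional density $g_{x,z}$. The function $m$ belongs to a Lipschitz class $\mathcal M$. It is estimated on a bounded connected open set $D$ inside the design region.

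A *local rule* is a jointly measurable map that assigns to a point $x$ and a finite unordered data set $\omega$ an angle $T(x,\omega)$, or the value "undefined", and satisfies two conditions.

- **(L)** $T(x,\omega)$ depends only on the observations, of any level, with $\|X_i-x\|_\infty\le h$.
- **(E)** Adding the same angle to all responses adds that angle to $T(x,\omega)$.

The rule may depend on $n$, $f$ and $g$. Examples are the Nadaraya–Watson (NW) and local linear fits for any one level, with a kernel supported in $[-1,1]^k$ and any categorical bandwidth.

A fit is *torn* on an open set if it does not coincide almost everywhere with a continuous map from that set to $\mathbb T$. Thus wrap-around and removable singularities are not tears. We measure the window by
$$N=n(2h)^k,\qquad N/\log n\to\tau\in[0,\infty].$$

For a density $g$, write $g_\alpha=g(\cdot-\alpha)$. For a triple of angles $A=(\alpha_1,\alpha_2,\alpha_3)$, with repetitions allowed, put
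$$\rho_g(A)=1-\min_{w_j\ge0,\ \sum w_j=1}\int_{\mathbb T}\prod_{j=1}^3 g_{\alpha_j}^{w_j}\,d\theta .$$
This is a three-point version of the Chernoff–Hellinger divergence of Abbe and Sandon (2015). Call $A$ *balanced* if $0$ lies in the convex hull of the points $e^{\mathrm i\alpha_j}$. Define
$$\chi(g)=\min_{A\text{ balanced}}\rho_g(A),\qquad r(x,z)=f(x,z)\chi(g_{x,z}),$$
$$r_z=\min_{x\in\bar D}r(x,z),\qquad r^*=\max_z r_z .$$

**Proposition 2.1.** *Under (A2), $0<\chi(g)\le1-\int\sqrt{g\,g_\pi}$. For the von Mises density with concentration $\kappa$, equality holds and $\chi(g)=1-1/I_0(\kappa)$, where $I_0$ is the modified Bessel function.*

**Remark 2.1.** Triples are needed in general. Take $g\propto e^{-\kappa\psi(|\theta|)}$, with $\psi$ rising linearly from $0$ at $0.35\pi$ to $1$ at $\pi/2$ and constant elsewhere. As $\kappa\to\infty$, $\int\sqrt{gg_\pi}=O(e^{-\kappa/2})$, whereas $1-\rho_g$ is at least of order $e^{-\kappa/3}$ for an equilateral triple.

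## 3 The minimax probability of a tear

Let
$$\Pi_n=\inf_{T}\sup_{m\in\mathcal M}\mathbb P_m(T\text{ is torn on }D),$$
where the infimum runs over all local rules.

**Theorem 3.1.** *Assume (A1)–(A4).*

*(i) If $\tau r^*<1$, then $\Pi_n\to1$.*

*(ii) If $1<\tau r^*\le\infty$, then $\Pi_n=n\exp\{-(r^*+o(1))N\}$.*

*The lower bounds hold already for regression functions that do not depend on $x$.*

**Remark 3.1.** Suppose that the error density is the same at all $(x,z)$. If the contrasts $m(x,z)-m(x,1)$ were known, one could subtract them and pool the data. The theorem with $c=1$ would then give the exponent $\chi\min_x\sum_z f(x,z)$. With unknown contrasts the exponent is $\chi\max_z\min_x f(x,z)$, so the other $c-1$ levels contribute nothing.

For example, take a uniform design on the unit cube, five equally likely levels, and von Mises errors with $\kappa=3$. The critical $N$ is about $6.29\log n$, against $1.26\log n$ for known contrasts.

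**Remark 3.2.** A rule cannot rely on whichever level is locally best, because the maximum and minimum in $r^*$ cannot be exchanged. Let $c=2$, with a common error density and a constant pooled density $f_0$ on $D$. Let the share of level 1 range from $a<1/2$ to $1-a$ across $\bar D$. Then $\min_x\max_z r(x,z)=f_0\chi/2$, but $r^*=af_0\chi$. The proof attaches to the rule one integer for each level. These integers cannot all vanish, and they are constant along a path that visits the weakest location of every level.

Condition (E) excludes constant fits. It can be replaced by a very weak accuracy requirement, and then each level has to rely on its own data.

**Proposition 3.1.** *Assume (A1)–(A4). Fix $z$ and $\delta_0\in(0,\pi)$, and suppose that $\tau r_z<1$. For any sequence of rules satisfying only (L), there are regression functions $m_n$, constant in $x$, under which the following holds with probability tending to one. The fit is torn on $D$, or its angular distance from $m_n(\cdot,z)$ exceeds $\pi-\delta_0$ on a set of positive measure.*

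## 4 Product-kernel estimators

### 4.1 The Nadaraya–Watson estimator

The estimator of Francisco-Fernández and Meilán-Vila (2026) is $\hat m_H(x,z)=\arg S(x,z)$, where $H=(h,\lambda)$ and
$$S(x,z)=\frac1{nh^k}\sum_{i=1}^nK\Big(\frac{X_i-x}{h}\Big)L(z,Z_i;\lambda)\,e^{\mathrm i\Theta_i}.$$
The Aitchison–Aitken kernel $L$ equals $1-\lambda$ for matching levels and $\lambda/(c-1)$ otherwise. Suppose that $\lambda\to\lambda_0$, and write $\langle s,t\rangle=\operatorname{Re}(\bar st)$. Define
$$J(x,z)=2^{-k}\max_{t\in\mathbb C}\sum_{z'}f(x,z')\int_{\mathbb R^k}\!\int_{\mathbb T}\Big[1-e^{-K(u)L(z,z';\lambda_0)\langle t,e^{\mathrm i\theta}\rangle}\Big]g_{x,z'}(\theta-m(x,z'))\,d\theta\,du,$$
and let $J_z=\min_{x\in\bar D}J(x,z)$.

**Theorem 4.1.** *Assume (A1)–(A5) with $0<\tau<\infty$, and fix $m$ and $z$. The probability that $\hat m_H(\cdot,z)$ is torn on $D$ tends to $0$ if $\tau J_z>1$, and to $1$ if $\tau J_z<1$. In the second case, with probability tending to one, the fit winds once along the boundary of some disc contained in $D$.*

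**Remark 4.1.** For von Mises errors and $\lambda_0=0$,
$$J(x,z)=2^{-k}f(x,z)\max_{t\in\mathbb R}\int\Big[1-\frac{I_0(\kappa-tK(u))}{I_0(\kappa)}\Big]du .$$
If $K$ is supported in $[-1,1]^k$, this is at most $r(x,z)$. Continuity of all $c$ fitted surfaces then requires $\tau\min_z r_z\ge1$, so it is limited by the worst level.

### 4.2 An anchored estimator

The best level can instead serve all the others. Choose $z^*$ with $r_{z^*}=r^*$. Put $K_N(u)=\min\{1,N(1-\|u\|_\infty)_+\}$, and define
$$\mathcal L_x(\alpha)=\sum_{i:Z_i=z^*}K_N\Big(\frac{X_i-x}{h}\Big)\log g_{x,z^*}(\Theta_i-\alpha),$$
$$W(x)=\int_{\mathbb T}e^{\mathrm i\alpha}\big[\mathcal L_x(\alpha)-\max\mathcal L_x+1\big]_+\,d\alpha .$$
The *anchor* $\hat a(x)=\arg W(x)$ is a local rule. For von Mises errors, $\mathcal L_x$ is a sinusoid plus a constant. The anchor is then the NW fit to level $z^*$ with kernel $K_N$.

Let $\Phi(w)=\min\{1,N\operatorname{dist}(w,(-\infty,0])\}\operatorname{Arg}w$, which is a continuous real function on $\mathbb C$. The anchored estimator is
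$$\tilde m(x,z)=\hat a(x)+\Phi\big(e^{-\mathrm i\hat a(x)}S(x,z)\big).$$
It is a local rule when $K$ is supported in $[-1,1]^k$.

**Theorem 4.2.** *Assume (A1)–(A5) with $\tau>0$.*

*(i) Uniformly over $\mathcal M$, the anchor and all $c$ surfaces $\tilde m(\cdot,z)$ are continuous on $D$, except with probability at most $n\exp\{-(r^*-o(1))N\}$.*

*(ii) If $\lambda_0=0$, $x\in D$ and $m(x,z)-m(x,z^*)\ne\pi$ in $\mathbb T$, then $\mathbb P\{\tilde m(x,z)=\hat m_H(x,z)\}\to1$.*

**Remark 4.2.** By (ii), anchoring preserves the pointwise limit distribution of $\hat m_H$ away from antipodal contrasts. Near such contrasts, and near the vortices it removes, the anchored fit can make a rapid full turn. Proposition 3.1 shows that nearly antipodal errors are unavoidable for a continuous local fit to level $z$ when $1/r^*<\tau<1/r_z$.

## 5 Discussion

Sharing information across categories can transfer the continuity of one level to all the others. In the worst case, however, it cannot add up their information, and it cannot pass from one level to another across the domain.

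The critical window contains an order of $\log n$ observations, far fewer than a window chosen for mean squared error. The threshold is therefore relevant to undersmoothed fits and sparsely observed levels. At the usual bandwidths, Theorem 3.1(ii) gives the optimal exponential rate at which tears disappear. All of these statements are asymptotic, and we make no claim about the particular surfaces fitted by Francisco-Fernández and Meilán-Vila (2026).

Theorem 3.1 does not cover kernels of unbounded support or tuning parameters selected from the whole sample. The anchor requires knowledge of $z^*$ and, outside the von Mises family, of the error density. Adaptation to these quantities, and the critical case $\tau r^*=1$, remain open.

## References

Abbe, E. and Sandon, C. (2015). Community detection in general stochastic block models: fundamental limits and efficient algorithms for recovery. *Proc. FOCS*.

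Baryshnikov, Y. (1993). Unifying impossibility theorems: a topological approach. *Adv. Appl. Math.* 14.

Chandgotia, N. and Thorat, A. (2026). Finitely dependent processes on subshifts. arXiv:2605.02226.

Chichilnisky, G. (1982). The topological equivalence of the Pareto condition and the existence of a dictator. *J. Math. Econom.* 9.

Di Marzio, M., Panzera, A. and Taylor, C. C. (2013). Non-parametric regression for circular responses. *Scand. J. Stat.* 40.

Eckmann, B. (1954). Räume mit Mittelbildungen. *Comment. Math. Helv.* 28.

Ellis, S. P. (2013). Singularity of data analytic operations. arXiv:1307.7624.

Francisco-Fernández, M. and Meilán-Vila, A. (2026). Analyzing directional errors in spatial orientation using nonparametric circular regression with mixed covariates. arXiv:2604.21498.

Holroyd, A. E., Schramm, O. and Wilson, D. B. (2017). Finitary coloring. *Ann. Probab.* 45.

Hundrieser, S., Eltzner, B. and Huckemann, S. F. (2024). A lower bound for estimating Fréchet means. arXiv:2402.12290.

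Meilán-Vila, A., Francisco-Fernández, M., Crujeiras, R. M. and Panzera, A. (2021). Nonparametric multiple regression estimation for circular response. *TEST* 30.

Nguyen, T. D., Pham Ngoc, T. M. and Rivoirard, V. (2022). Adaptive warped kernel estimation for nonparametric regression with circular responses. arXiv:2204.02726.

Nye, J. F. and Berry, M. V. (1974). Dislocations in wave trains. *Proc. R. Soc. Lond. A* 336.

Racine, J. and Li, Q. (2004). Nonparametric estimation of regression functions with both categorical and continuous data. *J. Econometrics* 119.

Rice, S. O. (1963). Noise in FM receivers. In *Time Series Analysis* (M. Rosenblatt, ed.). Wiley.

# Supplementary Material

## A Continuity of local rules: assumptions and proofs

- **(A1)** $k\ge2$, and $D$ is bounded, open and connected. The density $f$ is bounded, and each $f(\cdot,z)$ is positive and continuous on a compact neighborhood $D'$ of $\bar D$.
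- **(A2)** For $x\in D'$, the density $g_{x,z}$ is positive, even, nonconstant, and nonincreasing on $[0,\pi]$. The function $\log g_{x,z}(\theta)$ is Lipschitz on $D'\times\mathbb T$.
- **(A3)** $\mathcal M$ consists of all $m$ such that each $m(\cdot,z)$ is Lipschitz with a given constant.
- **(A4)** $h\to0$ is deterministic, and $N/\log n\to\tau\in[0,\infty]$.
- **(A5)** $K$ is the $k$-fold product of a univariate density. This density is either Gaussian, or even, Lipschitz, nonincreasing on $[0,\infty)$ and supported in $[-1,1]$. Moreover, $\lambda\to\lambda_0\in[0,1)$.

Distances in $\mathbb R^k$ use the supremum norm. Constants $C$ do not depend on $n$ or on the rule. Being torn on a bounded open set is a measurable event, since the continuous circle-valued maps form a Borel subset of $L^1$ by the Lusin–Souslin theorem.

### A.1 Divergences and local events

For positive intensities, let $\mathcal K(\nu\|\nu_0)=\int\{\nu\log(\nu/\nu_0)-\nu+\nu_0\}$. The integrand is nonnegative. The quantity $\rho_g(A)$ depends only on the set of entries of $A$. It is monotone under inclusion and invariant under rotation, and $\rho_{g_{x,z}}(A)$ is continuous in $(x,A)$.

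**Lemma A.1.** *(a) $\rho_g(\{0,s\})$ is nondecreasing in $s\in[0,\pi]$, and positive for $s>0$.*

*(b) For each $A$ there is a positive continuous $q_A$ with $\int q_A\le1$ and $\mathcal K(q_A\|g_\alpha)\le\rho_g(A)$ for all $\alpha\in A$.*

*Proof.* (a) The overlap of two arcs centered at $0$ and $s$ is nonincreasing in $s\in[0,\pi]$. By the layer-cake formula, so is $\int g^wg_s^{1-w}$. Since $\int g\cos\theta\,d\theta>0$, we have $g_s\ne g$ for $0<s\le\pi$, and so $\int\sqrt{gg_s}<1$.

(b) Let $q_A=\prod g_{\alpha_j}^{w_j}$ for a minimizing $w$. Differentiating toward the $j$th vertex of the simplex gives $\int q_A\log(g_{\alpha_j}/q_A)\ge0$. Hence $\mathcal K(q_A\|g_{\alpha_j})\le1-\int q_A=\rho_g(A)$. ∎

*Proof of Proposition 2.1.* Balanced triples form a compact set, and each has two distinct entries. Thus $\chi>0$ by Lemma A.1(a). The upper bound comes from $A=(0,\pi,\pi)$, for which convexity and symmetry show that weight $1/2$ on each distinct angle is optimal. For von Mises errors,
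$$\int\prod g_{\alpha_j}^{w_j}=I_0\Big(\kappa\Big|\sum w_je^{\mathrm i\alpha_j}\Big|\Big)\Big/I_0(\kappa).$$
The minimum is $1/I_0(\kappa)$ for every balanced triple. ∎

Let $\mathbb P^\circ$ denote the model with a Poisson($n$) sample size. Consider the observations in a cube of side $O(h)$, with intensity $n\nu_0$ under $\mathbb P^\circ$. Let $Q$ be the Poisson law with intensity $n\nu$, where $\log(\nu/\nu_0)$ is bounded. Under $Q$, the log-likelihood ratio has mean $n\mathcal K(\nu\|\nu_0)$ and variance $O(N)$. By Chebyshev's inequality, for every event $E$ on the cube and every fixed $\delta>0$,
$$Q(E)\le e^{n\mathcal K(\nu\|\nu_0)+\delta N}\,\mathbb P^\circ(E)+O(1/N).\tag{S1}$$

**Lemma A.2.** *Let $\tau>0$. Consider $O(h^{-k})$ events $E_b$. Each is determined by the observations in a cube of side $O(h)$, and implies that this cube contains at most $CN$ observations. Suppose that each cube meets a bounded number of the others, and put $\Sigma=\sum_b\mathbb P^\circ(E_b)$. Then $\mathbb P(\bigcup E_b)\ge e^{-o(N)}h^k\Sigma$. If $\tau<\infty$, then also $\mathbb P(\bigcup E_b)\ge(1-o(1))\Sigma/(C+\Sigma)$.*

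*Proof.* Take one cube or the union of two, with design probability $p=O(N/n)$. For $j=O(N)$, the ratio of the binomial to the Poisson probability of $j$ observations there is
$$(1-p)^{n-j}e^{np}\prod_{i<j}(1-i/n)=e^{O(N^2/n)}.$$
Given the count, these observations have the same law in both models. Since $N/n\to0$, the first bound follows by taking the most likely event.

If $\tau<\infty$, the ratio is $1+o(1)$. Choose a subfamily with disjoint cubes whose Poisson probabilities sum to $\Sigma'\ge\Sigma/C$. These events are independent under $\mathbb P^\circ$. Under $\mathbb P$, the number $Y$ of them that occur therefore has $\mathbb EY=(1+o(1))\Sigma'$ and $\mathbb EY^2\le(1+o(1))(\Sigma'+\Sigma'^2)$. Now use $\mathbb P(Y>0)\ge(\mathbb EY)^2/\mathbb EY^2$. ∎

### A.2 The topological obstruction

This subsection is deterministic. Partition $\mathbb R^k$ into half-open cubes $\sigma_1,\sigma_2,\dots$ of side $h$, called *tiles*. Let $\sigma^+$ be the closed $h$-neighborhood of $\sigma$.

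A *patchwork* of a finite family of data sets is a data set that agrees on each tile with some member of the family. The family is *compatible near* a compact set $\Gamma$ if none of its patchworks gives a fit that is torn on the open $7h$-neighborhood $U$ of $\Gamma$. We identify such fits with their continuous versions.

The next lemma lifts the difference of two fits to the real line. It replaces continuity in the data, which is not assumed.

**Lemma A.3.** *Assume (L). To each pair $\omega,\omega'$ compatible near $\Gamma$ one can assign a continuous function $\Delta(\omega,\omega'):\Gamma\to\mathbb R$, whose value at a point does not depend on $\Gamma$, such that:*

*(a) $\Delta(\omega,\omega')=T(\cdot,\omega')-T(\cdot,\omega)$ modulo $2\pi$;*

*(b) $\Delta(\omega,\omega')+\Delta(\omega',\omega'')=\Delta(\omega,\omega'')$ if $\{\omega,\omega',\omega''\}$ is compatible near $\Gamma$;*

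*(c) under (E), $\Delta$ is unchanged by a common rotation of $\omega$ and $\omega'$.*

*Proof.* Let two patchworks $\xi,\xi'$ differ only on a tile $\sigma$ with $\sigma^+\subset U$. By (L), $T(\cdot,\xi')-T(\cdot,\xi)$ vanishes on $U\setminus\sigma^+$. It therefore extends by zero to a continuous map $\mathbb R^k\to\mathbb T$, and this map has a continuous real lift. Because $k\ge2$, the complement of $\sigma^+$ is connected. Hence exactly one lift, $\gamma(\xi,\xi')$, vanishes off $\sigma^+$. It is determined by the data within distance $h$ of $\sigma^+$.

Let $\xi_j$ agree with $\omega'$ on $\sigma_1,\dots,\sigma_j$ and with $\omega$ elsewhere. For $x\in\Gamma$, define
$$\Delta(\omega,\omega')(x)=\sum_{j:\,x\in\sigma_j^+}\gamma(\xi_{j-1},\xi_j)(x).\tag{S2}$$
This expression does not involve $\Gamma$. It is continuous on $\Gamma$, since it equals the finite sum over all $\sigma_j^+$ that meet $\Gamma$. Part (c) is immediate, and (a) follows by telescoping.

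For (b), let $V$ be the union of the tiles with $\sigma^+\subset U$. The terms of (S2) use only data within $4h$ of $\Gamma$, and hence only data in $V$. We may thus replace the three data sets outside $V$ by a common one, say $\omega$.

For each of the three modified pairs, sum $\gamma(\xi_{j-1},\xi_j)$ over all tiles in $V$. The result is a compactly supported continuous lift, on $\mathbb R^k$, of the difference of the two fits extended by zero. It agrees with $\Delta$ on $\Gamma$. The sum of the first two lifts minus the third is continuous, compactly supported and $2\pi\mathbb Z$-valued. It is therefore zero. ∎

Fix an integer $M\ge2$ and a data set $\omega$. For $j\in\mathbb Z^c$, obtain $\omega_j$ by adding $2\pi j_z/M$ to the responses of each level $z$. Let $e_z$ be the $z$th unit vector, and define
$$\mathcal F_j=\{\omega_{j+v}:v\in\{0,1\}^c\},\qquad d_z=\frac1{2\pi}\sum_{l=0}^{M-1}\Delta(\omega_{le_z},\omega_{(l+1)e_z}).$$
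Thus $d_z$ counts the turns made by the fit when level $z$ alone is turned once.

**Lemma A.4.** *Assume (L) and (E). If every $\mathcal F_j$ is compatible near a connected compact set $\Gamma$, then each $d_z$ is a constant integer on $\Gamma$, and $\sum_zd_z\equiv1\pmod M$.*

*Proof.* By Lemma A.3(a), $d_z$ is continuous and integer-valued, hence constant. By part (b), $\Delta$ sums to zero around each unit square of $\mathbb Z^c$. So there are functions $\Psi_j$ on $\Gamma$ with $\Psi_{j'}-\Psi_j=\Delta(\omega_j,\omega_{j'})$ whenever $j$ and $j'$ lie in a common unit cube.

Since $\omega_j$ is $M$-periodic in each coordinate, $\Psi_{j+Me_z}-\Psi_j=2\pi d_z$ for all $j$. With $\mathbf 1=(1,\dots,1)$, part (c) then gives
$$2\pi\sum_zd_z=\Psi_{M\mathbf 1}-\Psi_0=M\Delta(\omega_0,\omega_{\mathbf 1}).$$
By (E) and part (a), $\Delta(\omega_0,\omega_{\mathbf 1})\in2\pi/M+2\pi\mathbb Z$. ∎

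### A.3 Proofs of the lower bounds

*Proof of the lower bounds in Theorem 3.1.* A local rule remains local when $h$ is increased, so we may assume that $\tau>0$. Fix a small $\delta>0$, and a sequence of local rules.

**Step 1: constants.** For each $z$, choose $x_z\in D$ with $r(x_z,z)<r^*+\delta$. Let $\Gamma\subset D$ be a polygonal path through all the $x_z$. Choose $\eta\in(0,1)$ with $(1+\eta)^k(r^*+\delta)\le r^*+2\delta$.

A *cell* is an open cube $b\subset D$ with half-side $\eta h$ and center in $\eta h\mathbb Z^k$. Let $b^+$ be its closed $h$-neighborhood. Choose $C_0$ so that a Poisson variable with mean at most $2^kc\|f\|_\infty N$ exceeds $C_0N$ with probability at most $n^{-2}$, for large $n$. Let $E_b$ be the event that the fit is torn on $b$ and that $b^+$ contains at most $C_0N$ observations. This event depends only on the data in $b^+$.

Call a nonempty set $A\subset\mathbb Z/M\mathbb Z$ with $|A|\le3$ *admissible for $z$* if
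$$f(x_z,z)\,\rho_{g_{x_z,z}}(2\pi A/M)<r^*+\delta.$$
Write a balanced triple attaining $\chi(g_{x_z,z})$ as $\alpha_1\le\alpha_2\le\alpha_3\le\alpha_4=\alpha_1+2\pi$. Its three gaps are at most $\pi$. For $s\in[\alpha_i,\alpha_{i+1}]$, Lemma A.1(a) gives
$$\rho(\{\alpha_i,s\})\le\rho(\{\alpha_i,\alpha_{i+1}\})\le\chi(g_{x_z,z}).$$
Put $l_i=\lfloor M\alpha_i/2\pi\rfloor$, so that $l_4=l_1+M$. By uniform continuity, for large $M$ the sets
$$\{l_1,l_2,l_3\}\quad\text{and}\quad\{l_i,l,l+1\},\qquad l_i\le l<l_{i+1},\ i=1,2,3,\tag{S3}$$
are admissible.

Fix $M$ large enough that this holds for every $z$. Require also that a rotation by $2\pi/M$ changes $\log g_{x,z}$ by at most $\delta/\max\{C_0,\|f\|_\infty\}$.

For each admissible $A$, let $q_{z,A}$ be the function that Lemma A.1(b) gives for $g_{x_z,z}$ and $2\pi A/M$. Choose $s_0>0$ so that the closed $2s_0$-neighborhood of $\Gamma$ lies in $D$, and so that
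$$f(x,z)\,\mathcal K\big(q_{z,A}\,\|\,g_{x,z}(\cdot-2\pi l/M)\big)<r^*+\delta\tag{S4}$$
for all admissible $A$, all $l\in A$, and $\|x-x_z\|_\infty\le2s_0$.

**Step 2: comparison data sets.** Let $\omega$ be a Poisson sample with $m\equiv0$. The law $\mathbb P_j^\circ$ of $\omega_j$ is then the Poisson model with $m(x,z)=2\pi j_z/M$.

For admissible $A$, obtain $\omega_{z,A}$ from $\omega$ by replacing level $z$ with an independent Poisson process of intensity $nf(x,z)q_{z,A}(\theta)$. For $l\in\mathbb Z/M\mathbb Z$, let
$$\mathcal G_{z,l}=\{\omega_{le_z},\omega_{(l+1)e_z}\}\cup\{\omega_{z,A}:A\text{ admissible for }z,\ l\in A\}.$$

**Step 3: one of the families is incompatible.** Fix $z$, and suppose that every $\mathcal G_{z,l}$ is compatible near a point $x$. We show that $d_z(x)=0$. For $l,l'$ in an admissible set $A$, put
$$F(l,l')=\Delta(\omega_{le_z},\omega_{z,A})(x)-\Delta(\omega_{l'e_z},\omega_{z,A})(x).$$
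Suppose that $A$ is replaced by another admissible set $A'$ containing $l$ and $l'$. By Lemma A.3(b), applied in $\mathcal G_{z,l}$ and in $\mathcal G_{z,l'}$, both terms increase by $\Delta(\omega_{z,A},\omega_{z,A'})(x)$. Hence $F$ does not depend on $A$.

It follows that $F(l,l')+F(l',l'')=F(l,l'')$ on every admissible set. Lemma A.3(b) in $\mathcal G_{z,l}$ also gives $F(l,l+1)=\Delta(\omega_{le_z},\omega_{(l+1)e_z})(x)$. Using the sets (S3),
$$2\pi d_z(x)=\sum_{i=1}^3\sum_{l=l_i}^{l_{i+1}-1}F(l,l+1)=F(l_1,l_2)+F(l_2,l_3)+F(l_3,l_1)=0.$$

Now let $\|y\|_\infty\le s_0$. By Lemma A.4, the $d_z$ cannot all vanish on $\Gamma+y$. Therefore, for every realization, either some $\mathcal F_j$ is incompatible near $\Gamma+y$, or some $\mathcal G_{z,l}$ is incompatible near $x_z+y$.

**Step 4: change of measure.** Write $b\sim\Gamma'$ if the cell $b$ meets the $7h$-neighborhood of $\Gamma'$. Continuous versions on overlapping cells agree. Incompatibility near $\Gamma'$ thus means that some patchwork is torn on some cell $b\sim\Gamma'$.

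Each $b^+$ meets a bounded number of tiles, so only boundedly many assignments of family members to tiles matter for a given cell. For a fixed assignment, the patchwork is a Poisson process, because disjoint tiles are independent. Denote its law on $b^+$ by $Q$. The probability that it is torn on $b$ is at most $Q(E_b)+n^{-2}$.

For a patchwork of $\mathcal F_j$, the covariate intensity is that of $\mathbb P^\circ_j$, and each response is rotated by at most $2\pi/M$. The likelihood ratio is at most $e^{\delta N}$ on $E_b$, so
$$Q(E_b)\le e^{\delta N}\mathbb P_j^\circ(E_b).$$

For a patchwork of $\mathcal G_{z,l}$ and $b\sim x_z+y$, only level $z$ differs from $\mathbb P^\circ_{le_z}$. By (S4) and the choice of $M$, the divergence $n\mathcal K$ on $b^+$ is at most $(1+\eta)^k(r^*+\delta)N$. Hence (S1) gives
$$Q(E_b)\le e^{(r^*+3\delta)N}\mathbb P^\circ_{le_z}(E_b)+O(1/N).$$

Put $p_b=\sum_{j\in\{0,\dots,M-1\}^c}\mathbb P_j^\circ(E_b)$. There are $O(1/h)$ cells near $\Gamma+y$, and $O(1)$ near each $x_z+y$. Step 3 and a union bound give, uniformly in $y$,
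$$1\le Ce^{\delta N}\sum_{b\sim\Gamma+y}p_b+Ce^{(r^*+3\delta)N}\sum_z\sum_{b\sim x_z+y}p_b+o(1).\tag{S5}$$

**Step 5: averaging.** Average (S5) over $y\in[-s_0,s_0]^k$. A given cell is near $\Gamma+y$ for a fraction $O(h^{k-1})$ of the translations, and near $x_z+y$ for a fraction $O(h^k)$. Consequently, for some $j$,
$$\Sigma:=\sum_b\mathbb P_j^\circ(E_b)\ge C^{-1}\min\big\{h^{1-k}e^{-\delta N},\ h^{-k}e^{-(r^*+3\delta)N}\big\}.$$

If $\tau<\infty$, then $h^{-k}=n^{1+o(1)}$. For $\delta<1/(4\tau)$ the first term tends to infinity, since $k\ge2$. The second term equals $n^{1-\tau(r^*+3\delta)+o(1)}$. The second bound of Lemma A.2 gives (i) for small $\delta$, and gives the lower bound in (ii) as $\delta\to0$.

If $\tau=\infty$, all powers of $n$ and $h$ are $e^{o(N)}$. The first bound of Lemma A.2 gives a tear probability of at least $e^{-(r^*+3\delta+o(1))N}$, and we again let $\delta\to0$. ∎

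*Proof of Proposition 3.1.* Repeat the construction for level $z$ alone, with $r_z$ in place of $r^*$ and with $2\pi/M<\delta_0$. Call a patchwork of $\mathcal G_{z,l}$ *bad* on a set if its fit is torn there, or is farther than $\pi-\delta_0$ from $2\pi l/M$ on a subset of positive measure.

Suppose that no patchwork of any $\mathcal G_{z,l}$ is bad on the $7h$-neighborhood of $x=x_z+y$. The fit of each patchwork of $\mathcal G_{z,l}$ then has a continuous real lift within $\pi-\delta_0$ of $2\pi l/M$. By uniqueness, the functions $\gamma$ in (S2) are differences of these lifts.

Let $a_l$ be the lift of $T(x,\omega_{le_z})$ within $\pi-\delta_0$ of $2\pi l/M$. Since $2\pi/M<\delta_0$, the lifts of $T(x,\omega_{(l+1)e_z})$ obtained from $\mathcal G_{z,l}$ and from $\mathcal G_{z,l+1}$ coincide. Therefore $\Delta(\omega_{le_z},\omega_{(l+1)e_z})(x)=a_{l+1}-a_l$, and $d_z(x)=(a_M-a_0)/2\pi=1$.

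But Step 3 showed, without using (E), that $d_z(x)=0$. So some patchwork is bad. Steps 4 and 5 now apply with "bad" in place of "torn", and without the terms involving $\Gamma$. ∎

### A.4 Proofs for the kernel estimators

*Proof of Theorem 4.2 and of the upper bound in Theorem 3.1.* The functions $W$, $S$ and $\Phi$ are continuous. For (i), it therefore suffices to bound the probability that $W$ vanishes in $\bar D$. That bound involves only $\hat a$, so it also completes Theorem 3.1.

If $W(x)=0$, then $0$ lies in the convex hull of $\{e^{\mathrm i\alpha}:\mathcal L_x(\alpha)\ge\max\mathcal L_x-1\}$. By Carathéodory's theorem, there is a balanced triple $A$ with
$$\mathcal L_x(\alpha_j)\ge\mathcal L_x(m(x,z^*))-1,\qquad j=1,2,3.$$

For large $C_1$, every tile within $2h$ of $\bar D$ contains at most $C_1N$ observations, except with probability $O(h^{-k}e^{-r^*N})$. Take a net of the pairs $(x,A)$, with $x\in\bar D$ and $A$ balanced, of mesh $h/N^2$ in $x$ and $1/N$ in $A$. It has $h^{-k}N^{O(1)}$ elements. When the counts are bounded, moving to the net changes both sides of the last display by $O(1)$. So at some net point, with $w$ the minimizing weights in $\rho_{g_{x,z^*}}(A)$,
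$$Y:=\sum_jw_j\mathcal L_x(\alpha_j)-\mathcal L_x(m(x,z^*))\ge-C.$$

The variable $Y$ is a sum of $n$ independent bounded terms. The kernel $K_N$ equals one on all but a fraction $O(1/N)$ of the window, and $f$, $g$ and $m$ vary by $o(1)$ across it. Using $1+s\le e^s$, we obtain, uniformly over the net and over $\mathcal M$,
$$\mathbb Ee^Y\le\exp\Big\{Nf(x,z^*)\Big(\int\prod_jg_{x,z^*}(\theta-\alpha_j)^{w_j}d\theta-1\Big)+o(N)\Big\}\le e^{-(r^*-o(1))N}.$$
Markov's inequality and a union bound prove (i).

For (ii), fix $x$ and $\delta\in(0,\pi/2)$. Apply the same argument to $Y=\frac12\{\mathcal L_x(\alpha)-\mathcal L_x(m(x,z^*))\}$, for angles $\alpha$ at distance at least $\delta$ from $m(x,z^*)$. The exponent is $f(x,z^*)(1-\int\sqrt{gg_{\alpha-m(x,z^*)}})$ with $g=g_{x,z^*}$, and it is bounded away from zero. With probability tending to one, the integrand of $W(x)$ is thus supported within $\delta$ of $m(x,z^*)$. Hence $\hat a(x)\to m(x,z^*)$ in probability.

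Also, $S(x,z)$ converges in probability to a positive multiple of $e^{\mathrm im(x,z)}$. So $e^{-\mathrm i\hat a}S$ converges to a point outside $(-\infty,0]$, near which $\Phi=\operatorname{Arg}$ for large $n$. ∎

*Proof of Theorem 4.1.* The objective defining $J$ tends to $-\infty$ as $|t|\to\infty$, uniformly on $\bar D$, because $g$ is bounded below and $L(z,z;\lambda_0)>0$. Thus $J$ is continuous, and its maximizers are bounded.

Since $f$ is bounded, for large $C_1$ all tiles contain at most $C_1N$ observations with probability tending to one. On this event, $S(\cdot,z)$ is Lipschitz with constant $C/h$. Moreover, the observations farther than $Rh$ from $x$ contribute to $S(x,z)$ an amount that tends to zero as $R\to\infty$, uniformly in $x$ and $n$.

*The case $\tau J_z>1$.* A zero of $S$ in $\bar D$ forces $|nh^kS(x,z)|\le C$ at some point $x$ of a net of mesh $h/N$. With $t$ the maximizer at $x$, this has probability at most
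$$C\,\mathbb E\exp\{-\langle t,nh^kS(x,z)\rangle\}\le e^{-(J(x,z)-o(1))N}.$$
The net has $n^{1+o(1)}$ points, so the union bound tends to zero.

*The case $\tau J_z<1$.* Choose $x_*\in D$ and $\delta>0$ with $\tau\{J(x_*,z)+3\delta\}<1$, and let $t$ be the maximizer at $x_*$. Write $L_{z'}=L(z,z';\lambda_0)$. Define intensities in $(u,z',\theta)$ by
$$\nu_0=f(x_*,z')g_{x_*,z'}(\theta-m(x_*,z')),\qquad \nu_1=\nu_0e^{-K(u)L_{z'}\langle t,e^{\mathrm i\theta}\rangle},$$
$$\nu=\nu_1+s\,\mathbb 1\{z'=z,\ \|u\|_\infty\le1\}\,\langle u_1+\mathrm iu_2,e^{\mathrm i\theta}\rangle .$$
The first-order condition for $t$ is $\sum_{z'}L_{z'}\iint K(u)e^{\mathrm i\theta}\nu_1=0$. It implies that $\mathcal K(\nu_1\|\nu_0)=2^kJ(x_*,z)$. Fix $s>0$ so small that $\nu$ is bounded away from zero and $\mathcal K(\nu\|\nu_0)\le2^k\{J(x_*,z)+\delta\}$.

Consider the continuously differentiable function
$$\mu(v)=\sum_{z'}L_{z'}\iint K(u-v)e^{\mathrm i\theta}\nu\,d\theta\,du .$$
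The contribution of $\nu_1$ is even in $v$ and vanishes at $0$, so it is $o(\|v\|)$. Differentiating the remaining contribution gives
$$\mu(v)=\beta(v_1+\mathrm iv_2)+o(\|v\|),\qquad \beta=-\pi sL_z\int_{[-1,1]^k}u_1\partial_1K(u)\,du>0.$$
Hence there are a small circle $\mathcal C$ about $0$ in the $(v_1,v_2)$-plane and a number $a>0$ such that $|\mu|>3a$ on $\mathcal C$ and $\mu$ winds once along $\mathcal C$.

Fix $R$ so large that discarding $\|u\|_\infty>R$ changes $\mu$ on $\mathcal C$ by less than $a$. Require the same of the rescaled $S$ on the bounded-count event. Place an order of $h^{-k}$ disjoint cubes $x_b+h[-R,R]^k$ in a small fixed neighborhood of $x_*$. Let $E_b$ be the event that the cube contains at most $CN$ observations, and that their contribution to $S(x_b+hv,z)$ is within $2a$ of $\mu(v)$ for all $v\in\mathcal C$.

Let $Q$ be the Poisson law on the cube with intensity $n\nu((x-x_b)/h,z',\theta)$. For large $C$, the law of large numbers on a finite net of $\mathcal C$, together with the Lipschitz property of $K$, gives $Q(E_b)\to1$. If the neighborhood of $x_*$ is small enough, the divergence of $Q$ from $\mathbb P^\circ$ on the cube is at most $\{J(x_*,z)+2\delta\}N$. By (S1),
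$$\mathbb P^\circ(E_b)\ge\tfrac12e^{-\{J(x_*,z)+3\delta\}N}.$$

The sum of these probabilities diverges. By Lemma A.2, some $E_b$ occurs with probability tending to one. On this event and the bounded-count event, $|S(x_b+hv,z)-\mu(v)|<|\mu(v)|$ on $\mathcal C$. Thus $\arg S$ is continuous near the circle $x_b+h\mathcal C$ and winds once along it. The disc bounded by this circle lies in $D$, so the fit has no continuous version on $D$. ∎
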